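# One-shot learning with one error term: a short proof of the Dicker–Foster risk approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Dicker and Foster studied a "one-shot learning" problem in which a few outcomes $y_1,\dots,y_n$ are observed together with high-dimensional context vectors $\mathbf x_i\in\mathbb R^d$. Their main theorem approximates the risk of principal component regression (PCR) and of an expanded, bias-corrected version of it. We give a short, elementary proof of this theorem, with the same leading terms and the same error bounds. For the corrected estimator, every error is bounded deterministically by a quadratic polynomial in one random ratio, so a single second-moment estimate finishes the proof. The argument also weakens the hypothesis $n\ge 9$ to $n\ge3$ for PCR and to $n\ge5$ for bias-corrected PCR.

## 1 Introduction

A learner can sometimes predict well from a handful of examples, provided each example comes with enough context. Dicker and Foster [1] made this precise in a latent factor model where the sample size $n$ is fixed and the number of features $d$ grows. They showed that PCR is inconsistent there, and that multiplying it by a data-dependent factor larger than 1 restores consistency. Their main result is a pair of finite-sample risk approximations. Its proof rests on eight lemmas, which use moments of order up to 26, Gaussian comparison and concentration inequalities, and the joint density of Wishart eigenvalues.

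In this article we prove the same approximations from Weyl's inequality, a covering argument and moments of $\chi^2$ variables. Three observations shorten the proof.

1. The angle between the sample and population principal components can be read off from the noise coordinates of the sample component. No eigenvector of the Gram matrix has to be located.
2. All errors for the corrected estimator are controlled by one ratio $\rho$, so they need no separate moment calculations.
3. The spread of the Gram matrix's eigenvalues is at least the length of one off-diagonal column. The square of that length is a product of two independent $\chi^2$ variables, which replaces the Wishart density.

Viewing the Gram matrix as signal plus an almost scalar matrix is standard for "high dimension, low sample size" data, e.g. [2–5], and is also the starting point of [1]. Subtracting the noise level from a sample eigenvalue is the noise-reduction method of Yata and Aoshima [4]. Ishii et al. [5] give fixed-$n$ limits in probability for the leading eigenvalue and angle, and Nadler [6] gives finite-sample perturbation bounds. Nakayama [7, Proposition 7.1] records an angle identity like ours, for an oracle direction. Prediction with PCR is studied in, e.g., [8–10]. The closest later work is that of Zhao [11], who extends the correction to several components and obtains high-probability bounds by separating exact conditional risk algebra from concentration. We make the same separation, but the expected risk also requires control of samples for which the corrected denominator is nearly zero. We know of no earlier proof of the risk approximations other than that of [1].

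The results are stated in Sections 4–5. They are numbered as in [1] and, apart from the wider range of $n$, are due to Dicker and Foster. Complete proofs are in the Supplementary Material, which assumes no result from [1].

## 2 Statistical setting

The data are $(y_1,\mathbf x_1),\dots,(y_n,\mathbf x_n)$, where

$$
y_i=h_i\theta+\xi_i\in\mathbb R,\qquad \mathbf x_i=h_i\gamma\sqrt d\,\mathbf u+\boldsymbol\epsilon_i\in\mathbb R^d .
$$

Here $h_i\sim N(0,\eta^2)$, $\xi_i\sim N(0,\sigma^2)$ and $\boldsymbol\epsilon_i\sim N(0,\tau^2I)$ are all independent, $\tau>0$, and $\mathbf u$ is a fixed unit vector. Write $\mathbf y=(y_1,\dots,y_n)^T$, $X=(\mathbf x_1,\dots,\mathbf x_n)^T$ and

$$
\psi^2=\eta^2\gamma^2/\tau^2 .
$$

A prediction rule $\hat y$ has risk $R(\hat y)=E\{\hat y(\mathbf x_{new})-y_{new}\}^2$, where $(y_{new},\mathbf x_{new})$ is a further independent observation. Unless we say otherwise, the constants in $O(\cdot)$ are absolute: they do not depend on $n$, $d$ or any model parameter.

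## 3 Principal component regression

Let $l_1\ge l_2\ge\cdots$ be the eigenvalues of $X^TX$, let $\hat{\mathbf u}_1$ be a unit eigenvector for $l_1$, and put

$$
q=(\mathbf u^T\hat{\mathbf u}_1)^2 .
$$

For a scalar $c$, which may depend on $X$, define

$$
\hat{\boldsymbol\beta}_c=\frac{c}{l_1}\,(\hat{\mathbf u}_1^TX^T\mathbf y)\,\hat{\mathbf u}_1,\qquad \hat y_c(\mathbf x)=\mathbf x^T\hat{\boldsymbol\beta}_c .
$$

The choice $c=1$ gives the PCR rule $\hat y_{pcr}$. For $d\ge n\ge2$, the choice $c=l_1/(l_1-l_n)$ gives the bias-corrected rule $\hat y_{bc}$.

## 4 Weak consistency

The first result needs no inverse moments, so it holds already for $n=2$.

**Theorem 1.** *Fix $n\ge2$, $t>0$ and a compact set $C\subseteq(0,\infty)$. Then*

$$
\lim_{\substack{d\to\infty\\ \sigma^2\to0}}\ \sup_{\substack{\theta,\eta,\tau,\gamma\in C\\ \|\mathbf u\|=1}}P\{|\hat y_{bc}(\mathbf x_{new})-y_{new}|>t\}=0,
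$$

*whereas*

$$
\liminf_{\substack{d\to\infty\\ \sigma^2\to0}}\ \inf_{\substack{\theta,\eta,\tau,\gamma\in C\\ \|\mathbf u\|=1}}P\{|\hat y_{pcr}(\mathbf x_{new})-y_{new}|>t\}>0 .
$$

## 5 Risk approximations and consistency

We now state the main theorem. Substituting $\psi^2=\eta^2\gamma^2/\tau^2$ gives exactly the formulas of [1, Theorem 2]. Throughout, $W\sim\chi^2_n$.

**Theorem 2.**

(a) *If $n\ge3$ and $d\ge1$, then*

$$
\begin{aligned}
R(\hat y_{pcr})={}&\sigma^2\left[1+E\left\{\frac{\psi^4W}{(\psi^2W+1)^2}\right\}\right]+O\left(\frac{\sigma^2}{n}\sqrt{\frac n{d+n}}\right)\\
&+\theta^2\eta^2E(q-1)^2+O\left(\frac{\theta^2\eta^2}{\psi^2d+1}\right).
\end{aligned}
$$

(b) *If $d\ge n\ge5$, then*

$$
\begin{aligned}
R(\hat y_{bc})={}&\sigma^2\left\{1+E\left(\frac{\psi^2}{\psi^2W+\sqrt{n/d}}\right)\right\}+O\left(\frac{\sigma^2}{\sqrt{dn}}\cdot\frac1{\psi^2n+\sqrt{n/d}}\right)\\
&+\theta^2\eta^2E\left(\frac{l_1}{l_1-l_n}\,q-1\right)^2\\
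&+\frac{\theta^2\eta^2}{\psi^2d+1}\left\{1+E\left(\frac{\psi^2+1}{\psi^2W+\sqrt{n/d}}\right)\right\}\\
&+O\left[\frac{\theta^2\eta^2}{\psi^2d+1}\sqrt{\frac nd}\left\{\frac1{\psi^2n+\sqrt{n/d}}+\frac1{(\psi^2n+\sqrt{n/d})^2}\right\}\right].
\end{aligned}
$$

The same proof evaluates the two terms that involve $q$.

**Proposition 1.**

(a) *If $n\ge2$ and $d\ge1$, then*

$$
E(q-1)^2=E\left(\frac1{\psi^2W+1}\right)^2+O\left(\sqrt{\frac n{d+n}}\right).
$$

(b) *If $d\ge n\ge5$, then*

$$
E\left(\frac{l_1}{l_1-l_n}\,q-1\right)^2=O\left\{\frac nd\cdot\frac1{(\psi^2n+\sqrt{n/d})^2}\right\}.
$$

Together these results show that, for fixed $n$, the risk of $\hat y_{bc}$ vanishes in the limit and the risk of $\hat y_{pcr}$ does not.

**Corollary 1.** *Fix $n\ge5$ and a compact set $C\subseteq(0,\infty)$. As $d\to\infty$ and $\sigma^2\to0$,*

$$
R(\hat y_{pcr})-\theta^2\eta^2E\left(\frac1{\psi^2W+1}\right)^2\to0\qquad\text{and}\qquad R(\hat y_{bc})\to0,
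$$

*uniformly over $\theta,\eta,\tau,\gamma\in C$ and unit vectors $\mathbf u$.*

## 6 Discussion

The proof shows where the conditions on $n$ come from. Theorem 2 (a) uses $EW^{-1}<\infty$. This cannot be avoided: when $d=1$ the risk is at least $\sigma^2EW^{-1}$, by (1) below. Theorem 2 (b) uses $EW^{-2}<\infty$ and $E(\chi^2_{n-1})^{-3/2}<\infty$, both of which hold exactly when $n\ge5$. We make no claim about part (b) for $n=3,4$.

The deterministic part of the argument is unchanged if $l_n$ is replaced by any number in $[l_n,l_2]$ that is smaller than $l_1$, such as the average used in [4, 11]. Only Lemma B2 relies on subtracting the smallest eigenvalue. A version of that lemma for another correction would therefore give the corresponding risk approximation.

---

# Supplementary material

We first fix notation and derive the facts shared by both parts of Theorem 2. Rescaling or rotating the context vectors changes neither prediction rule, so we take $\tau=1$ and $\mathbf u=(1,0,\dots,0)^T$. Put

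$$
a=\psi^2d,\qquad s=a+1,\qquad \kappa=\theta^2\eta^2,\qquad \delta=\sqrt{dn}.
$$

The rows of $X$ have covariance $\Sigma=I+a\mathbf u\mathbf u^T$. Thus $X=(\sqrt s\,\mathbf z\ \ G)$, where $\mathbf z\in\mathbb R^n$ and the $n\times(d-1)$ matrix $G$ have independent $N(0,1)$ entries. We take $W=\|\mathbf z\|^2$. Up to a factor $d$, the random denominators in Theorem 2 are

$$
L=aW+d,\qquad T=aW+\delta .
$$

**The conditional risk.** By joint normality, $\mathbf y=X\boldsymbol\beta+\boldsymbol\zeta$, where $\boldsymbol\beta=(\theta\eta^2\gamma\sqrt d/s)\mathbf u$ and $\boldsymbol\zeta\sim N(0,\nu I)$ is independent of $X$. Here $\nu=\sigma^2+\kappa/s$ and $\|\boldsymbol\beta\|^2=\kappa a/s^2$.

Given $X$, the estimator $\hat{\boldsymbol\beta}_c$ has covariance $(\nu c^2/l_1)\hat{\mathbf u}_1\hat{\mathbf u}_1^T$ and bias $\mathbf b=c(\hat{\mathbf u}_1^T\boldsymbol\beta)\hat{\mathbf u}_1-\boldsymbol\beta$. The component of $\mathbf b$ along $\mathbf u$ is $(cq-1)\boldsymbol\beta$, and the orthogonal component has squared length $\|\boldsymbol\beta\|^2c^2q(1-q)$. Hence, with

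$$
A_c=\frac{c^2(1+aq)}{l_1},\qquad B_c=c^2q(1-q),
$$

we have $\mathbf b^T\Sigma\mathbf b=\|\boldsymbol\beta\|^2\{s(cq-1)^2+B_c\}$, and the risk given $X$ is

$$
\begin{aligned}
R(\hat y_c\mid X)&=\nu(1+A_c)+\mathbf b^T\Sigma\mathbf b\\
&=\sigma^2(1+A_c)+\kappa(cq-1)^2+\frac\kappa s\left\{1+A_c-(cq-1)^2+\frac asB_c\right\}.
\end{aligned}\tag{1}
$$

**The spectrum.** Suppose that $d\ge n\ge2$, so that $\delta\ge n$. Write

$$
XX^T=s\mathbf z\mathbf z^T+dI+S,\qquad S=GG^T-dI .
$$

The unit vector $\mathbf v=X\hat{\mathbf u}_1/\sqrt{l_1}$ satisfies $X^T\mathbf v=\sqrt{l_1}\,\hat{\mathbf u}_1$. Deleting the first coordinate on both sides and taking squared lengths gives

$$
l_1(1-q)=\|G^T\mathbf v\|^2=d+\mathbf v^TS\mathbf v .
$$

(The proof in [1] keeps the first coordinate instead, and must then estimate $\mathbf z^T\mathbf v$.) By Weyl's inequality, adding $S$ moves each ordered eigenvalue by at most the operator norm $\|S\|$. Therefore each of

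$$
l_1-(sW+d),\qquad l_n-d,\qquad l_1(1-q)-d
$$

is at most $\|S\|$ in absolute value. Setting

$$
g=l_1-l_n,\qquad r=\delta+W+2\|S\|,
$$

and noting that $l_1q-g=l_n-l_1(1-q)$, we obtain

$$
|l_1-L|\le r,\qquad |l_1(1-q)-d|\le r,\qquad |l_1q-g|\le r,\qquad |g-T|\le r .\tag{2}
$$

**Moments.** For each fixed real $p$,

$$
E(\chi^2_m/m)^p=\frac{(2/m)^p\,\Gamma(m/2+p)}{\Gamma(m/2)}=O(1)\quad\text{over positive integers } m>-2p,\tag{3}
$$

since the expression is finite for each such $m$ and tends to 1. For $d\ge n$ and each fixed $k>0$, Lemma D1 gives

$$
E(r^k\mid\mathbf z)=O\{\delta^k(1+W/n)^k\}.\tag{4}
$$

The constants in (3) and (4) depend only on $p$ and $k$, respectively.

## Appendix A: Proof of Theorem 2 (a)

Take $c=1$ in (1). Since $l_1\ge\|X\mathbf u\|^2=sW$, we have $0\le A_1\le1/W$. The expression in braces in (1) is therefore at most $2+1/W$ in absolute value, and the last term of (1) has expectation $O(\kappa/s)$.

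As $\psi^4W/(\psi^2W+1)^2=a^2W/L^2$, it remains to show that

$$
E\left|A_1-\frac{a^2W}{L^2}\right|=O\left(\frac1n\sqrt{\frac n{d+n}}\right).\tag{5}
$$

If $d<n$, this holds because both $A_1$ and $a^2W/L^2$ lie in $[0,1/W]$, and $EW^{-1}=1/(n-2)$. If $d\ge n$, then (3) and (4) give $E(r/W)=O(\delta/n)$. By Lemma A1 below, the left side of (5) is then $O\{\delta/(dn)\}=O(n^{-1}\sqrt{n/d})$. This proves (5), and with it Theorem 2 (a).

**Lemma A1.** *If $d\ge n\ge2$, then*

$$
\left|1-q-\frac dL\right|\le\frac{2r}d,\qquad \left|A_1-\frac{a^2W}{L^2}\right|\le\frac{5r}{dW}.
$$

*Proof.* By (2),

$$
|L(1-q)-d|\le|L-l_1|+|l_1(1-q)-d|\le2r .
$$

Dividing by $L\ge d$ gives the first bound. With $q_0=aW/L=1-d/L$,

$$
A_1-\frac{a^2W}{L^2}=\frac1{l_1}+\frac a{l_1}\left\{(q-q_0)+q_0\,\frac{L-l_1}L\right\}.
$$

The expression in braces is at most $3r/d$ in absolute value, and $a/l_1\le1/W$. Finally, $l_1\ge W$ and $r\ge W$ give $d/l_1\le L/l_1\le1+r/l_1\le2r/W$. $\square$

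## Appendix B: Proof of Theorem 2 (b)

Now take $c=l_1/g$; by (7) below, $g>0$ almost surely. Define

$$
\rho=\frac r{\min(g,T)},\qquad \omega=\frac\delta{an+\delta}.
$$

In this notation the two error terms in Theorem 2 (b) are $O(\sigma^2\omega/n)$ and $O\{(\kappa/s)(\omega+d\omega^2/\delta)\}$. Identity (1) can be written as

$$
R(\hat y_{bc}\mid X)=\sigma^2\left(1+\frac aT\right)+\kappa(cq-1)^2+\frac\kappa s\left(1+\frac{a+d}T\right)+\sigma^2\Delta_1+\frac\kappa s\Delta_2,\tag{6}
$$

where

$$
\Delta_1=A_c-\frac aT,\qquad \Delta_2=\Delta_1-(cq-1)^2+\frac as\left(B_c-\frac dT\right)-\frac d{sT}.
$$

The expectations of the first three terms of (6) are the leading terms in the theorem.

Lemma B2 below gives $E\rho^2=O(\omega^2)$, and hence $E\rho=O(\omega)$. Directly from the definitions, $1/s\le\omega\le1$ and $a\omega/\delta\le1/n$. Also $1/T\le\rho/\delta$, so $d/(sT)\le d\omega\rho/\delta$. Taking expectations in Lemma B1 below now yields

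$$
E|\Delta_1|=O\left(\frac\omega n+\frac{a\omega^2}\delta\right)=O\left(\frac\omega n\right),\qquad E|\Delta_2|=O\left(\omega+\frac{d\omega^2}\delta\right).
$$

This proves Theorem 2 (b). We turn to the two lemmas.

**Lemma B1.** *If $d\ge n\ge2$, then $|cq-1|\le\rho$ and*

$$
\left|A_c-\frac aT\right|\le\frac{\rho+3\rho^2}n+\frac{2a\rho^2}\delta,\qquad \left|B_c-\frac dT\right|\le\rho+\rho^2+\frac{2d\rho^2}\delta .
$$

*Proof.* We use (2) throughout. Note that $r/g\le\rho$ and, since $r\ge\delta$, both $1/g$ and $1/T$ are at most $\rho/\delta$. First, $|cq-1|=|l_1q-g|/g\le\rho$. Consequently,

$$
\left|\frac{cq}g-\frac1T\right|\le\frac{|cq-1|}g+\frac{|T-g|}{gT}\le\frac{2\rho^2}\delta .
$$

Now write

$$
A_c=a\,\frac{cq}g+\frac{l_1}{g^2},\qquad B_c=d\,\frac{cq}g+\frac{l_1(1-q)-d}g\,cq .
$$

The preceding bound handles the first term of each expression. The second term of $B_c$ is at most $\rho(1+\rho)$ in absolute value. For the second term of $A_c$, we have $l_1=l_1q+l_1(1-q)\le g+d+2r$, so

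$$
\frac{l_1}{g^2}\le\frac\rho\delta+\frac{d\rho^2}{\delta^2}+\frac{2\rho^2}\delta\le\frac{\rho+3\rho^2}n .\qquad\square
$$

The next proof uses the elementary half of Mirsky's description of the spread of a symmetric matrix [12], and the $\chi^2$ factorization that begins Gaussian bidiagonalization [13]. Dicker and Foster also test $XX^T$ on $\mathbf z/\|\mathbf z\|$, paired with one random orthogonal direction. Here all $n-1$ orthogonal directions are used at once.

**Lemma B2.** *If $d\ge n\ge5$, then $E\rho^2=O(\omega^2)$.*

*Proof.* Condition on $\mathbf z$. Let $\mathbf e=\mathbf z/\|\mathbf z\|$, and let the rows of the $(n-1)\times n$ matrix $Q$ be an orthonormal basis of $\mathbf e^\perp$. For any $d\ge n\ge2$,

$$
g^2=\|XX^T-l_nI\|^2\ge\|Q(XX^T-l_nI)\mathbf e\|^2=\|(QG)(G^T\mathbf e)\|^2\sim\chi^2_{n-1}\,\chi^2_{d-1},\tag{7}
$$

with independent factors on the right. Indeed, $QG$ and $G^T\mathbf e$ are independent with standard normal entries, so given $G^T\mathbf e$ their product is $N(0,\|G^T\mathbf e\|^2I_{n-1})$. For $d\ge n\ge5$, it follows from (3) with $p=-3/2$ that $E(g^{-3}\mid\mathbf z)=O(\delta^{-3})$.

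By (2), $T/g\le1+r/g$, so $\rho\le(r+r^2/g)/T$. Hölder's inequality and (4) give

$$
E(\rho^2\mid\mathbf z)\le\frac2{T^2}\left\{E(r^2\mid\mathbf z)+E(r^{12}\mid\mathbf z)^{1/3}E(g^{-3}\mid\mathbf z)^{2/3}\right\}=O\left\{\frac{\delta^2}{T^2}\left(1+\frac Wn\right)^4\right\}.
$$

Since $\delta/T\le\omega\max(1,n/W)$, the right side is $O[\omega^2\{(1+W/n)^4+(n/W)^2\}]$. Its expectation is $O(\omega^2)$ by (3). $\square$

## Appendix C: Proofs of Proposition 1, Corollary 1 and Theorem 1

*Proof of Proposition 1.* Both $1-q$ and $d/L=1/(\psi^2W+1)$ lie in $[0,1]$, which settles part (a) when $d<n$. When $d\ge n$, their squares differ by at most $4r/d$ by Lemma A1, and $E(r/d)=O(\sqrt{n/d})$ by (4). Part (b) states that $E(cq-1)^2=O(\omega^2)$, which follows from Lemmas B1 and B2. $\square$

*Proof of Corollary 1.* The leading coefficients of $\sigma^2$ in Theorem 2 are at most $1+EW^{-1}$, and the errors attached to them are $O(\sigma^2/n)$. The terms with the factor $1/(\psi^2d+1)$ tend to zero uniformly, because $\psi$ and $\kappa$ stay in compact subsets of $(0,\infty)$. Proposition 1 handles the remaining terms. $\square$

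*Proof of Theorem 1.* By compactness, it suffices to consider sequences along which $d\to\infty$, $\sigma^2\to0$, and $\kappa,\psi$ converge to positive limits $\kappa_0,\psi_0$. By (4), $r=O_P(\sqrt d)$.

For $\hat y_{bc}$, (2) gives $\min(g,T)\ge\psi^2dW-r$, so $\rho=O_P(d^{-1/2})$. By Lemma B1, $cq\to1$ in probability and $A_c,B_c=O_P(1)$. Thus $R(\hat y_{bc}\mid X)\to0$ in probability, by (1). Markov's inequality, applied given $X$, yields

$$
P\{|\hat y_{bc}(\mathbf x_{new})-y_{new}|>t\}\le E\min\{1,\,R(\hat y_{bc}\mid X)/t^2\}\to0 .
$$

For $\hat y_{pcr}$, the prediction error given $(X,\mathbf x_{new})$ is symmetric about $\mathbf x_{new}^T\mathbf b$. Given $X$, the latter is a centered normal variable with variance $\mathbf b^T\Sigma\mathbf b\ge\kappa(a/s)(1-q)^2$. Let $Z\sim N(0,1)$ be independent of $X$. By Lemma A1,

$$
\begin{aligned}
P\{|\hat y_{pcr}(\mathbf x_{new})-y_{new}|>t\}&\ge\tfrac12P\left\{\sqrt{\kappa a/s}\,(1-q)|Z|>t\right\}\\
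&\to\tfrac12P\left\{\frac{\sqrt{\kappa_0}\,|Z|}{\psi_0^2W+1}>t\right\}>0 .\qquad\square
\end{aligned}
$$

## Appendix D: An additional lemma

The following is the standard covering argument; see, e.g., [14].

**Lemma D1.** *If $d\ge n$, then $E\exp\{\|S\|/(8\delta)\}\le50$. Consequently, (4) holds.*

*Proof.* Let $\mathcal N$ be a maximal $1/4$-separated subset of the unit sphere in $\mathbb R^n$. Comparing volumes gives $|\mathcal N|\le9^n$. Every unit vector is within $1/4$ of a point of $\mathcal N$, so

$$
\|S\|\le\max_{\mathbf w\in\mathcal N}|\mathbf w^TS\mathbf w|+\tfrac12\|S\|.
$$

Each $\mathbf w^TS\mathbf w$ is distributed as $\chi^2_{d-1}-d$, and for $|\lambda|\le1/4$,

$$
Ee^{\lambda(\chi_1^2-1)}=e^{-\lambda}(1-2\lambda)^{-1/2}\le e^{2\lambda^2}.
$$

Take $\lambda=n/(4\delta)\le1/4$, so that $2d\lambda^2=n/8$. Then

$$
E\exp\left(\frac{n\|S\|}{8\delta}\right)\le\sum_{\mathbf w\in\mathcal N}Ee^{\lambda|\mathbf w^TS\mathbf w|}\le2\cdot9^ne^{1/4+n/8}\le50^n .
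$$

Taking $n$th roots and applying Jensen's inequality proves the first claim. It follows that $E\|S\|^k=O(\delta^k)$ for each fixed $k>0$. Since $S$ is independent of $\mathbf z$ and $\delta+W\le\delta(1+W/n)$, we obtain (4). $\square$
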